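# Smoothed Analysis of Local Search for Two-Way Partitioning with Arbitrary Functions of the Part Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of local search typically rely on the algebraic form of the objective function. We show that, for a large class of partitioning problems, this form is irrelevant. Let $n$ points be drawn independently from densities on $[0,1]^d$ that are bounded by $\phi$. The points are to be split into two parts, and the objective is an *arbitrary* Borel function of the sizes and vector sums of the parts, fixed before the points are drawn. We prove that the longest sequence of improving steps, each moving at most $r$ points, has expected length polynomial in $n$ and $\phi$ for constant $d$ and $r$. No continuity, convexity or algebraic structure is assumed.

For semialgebraic objectives of bounded complexity, we also obtain a polynomial bound when fixed analytic functions of the points are summed. Both results fail for three parts: there the expected length can be exponential for uniformly random numbers and a convex objective with four linear pieces.

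## 1 Introduction

Many heuristics split a data set into two parts and then move a few items at a time for as long as some score increases. They are used for clustering, load balancing and subset selection, with a great variety of scores, and they tend to stop quickly. Often the score sees each part only through a few sums, such as its size, its weight or the sum of its points.

Etscheid and Röglin [8] explained this behavior for one such score, the weight of a cut under squared Euclidean distances. They proved that the FLIP algorithm has polynomial smoothed complexity in constant dimension. Their key observation is that points that do not move influence a sequence of steps only through a low-dimensional vector. They suggested that the technique might apply to other problems, and they named Bregman divergences as a candidate. Their proof, however, locates the vector by solving linear equations that are specific to the quadratic objective. This raises the question of which objectives admit a polynomial bound. We show that, for two parts and sums of perturbed vectors, all of them do.

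In our model, an adversary chooses $n\ge2$ probability densities on $[0,1]^d$, each bounded by $\phi$, and a Borel function $F\colon\mathbb Z\times\mathbb R^d\times\mathbb R^d\to\mathbb R$. Then points $x_1,\dots,x_n$ are drawn independently from these densities. A *configuration* is a vector $s\in\{0,1\}^n$, and its value is
$$f(s)=F\Big(\sum_i s_i,\ \sum_{i:\,s_i=1}x_i,\ \sum_{i:\,s_i=0}x_i\Big).$$
A step of the *$r$-FLIP algorithm* changes at most $r$ entries of $s$ and strictly increases $f$. Let $L$ be the length of the longest sequence of such steps. A bound on $L$ holds for all initial configurations and all pivot rules, and for restricted neighborhoods such as swaps.

**Theorem 1.** *For all $d,r\ge1$, every Borel function $F$ fixed before the points are drawn, and every $\eta\in(0,1]$,*
$$\mathbf E[L]\le(\phi n^d)^{1+\eta}\cdot n^{O(r/\eta)}.$$
*The constant in the exponent is absolute. In particular, it does not depend on $F$.*

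The theorem covers Hartigan's method with two clusters for every Bregman divergence on $[0,1]^d$. It also covers vector scheduling on two machines with any cost function, and multidimensional knapsack problems with perturbed weights and profits and any utility. Constraints on the sums can be built into $F$, because $F$ may be discontinuous. Gaussian noise is treated in Section 3.

The dependence on $\phi$ is almost optimal, and an exponential dependence on $d$ is unavoidable (Section 7). It is also necessary to fix $F$ first. Almost surely all subset sums are distinct, so a function chosen afterwards could increase along a Hamiltonian path of the cube.

Some scores involve sums of nonlinear functions of the points, such as $\|x\|^2$ or $xx^{\mathsf T}$. The summed vectors then have no density. We handle this case under an assumption on $F$. We say that $F$ has *complexity at most $K$* if, for every $k$, the set $\{(c,c',a):F(k,c,c')\le a\}$ is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$. The coefficients are unrestricted.

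**Theorem 2.** *Fix $d$, $r$, $K$, and a vector-valued map $\psi$ that is real-analytic in a neighborhood of $[0,1]^d$. Replace $x_i$ by $\psi(x_i)$ in the definition of $f$. If $F$ has complexity at most $K$, then $\mathbf E[L]$ is bounded by a polynomial in $n$ and $\phi$ that depends only on $d$, $r$, $K$ and $\psi$.*

For the Bregman divergence $D_g$ with generator $g$, every finite set $C$ satisfies
$$\sum_{x,x'\in C}D_g(x,x')=|C|\sum_{x\in C}\langle\nabla g(x),x\rangle-\Big\langle\sum_{x\in C}\nabla g(x),\sum_{x\in C}x\Big\rangle.$$
Hence Theorem 2 gives the extension of [8] to Bregman divergences whenever $g$ is analytic near $[0,1]^d$. In constant dimension, it also covers exchange algorithms for D-optimal design and for the minimum covariance determinant estimator.

The restriction to two parts is essential in both theorems.

**Theorem 3.** *Let $x_1,\dots,x_n$ be independent and uniform in $[0,1]$, and consider partitions into three parts with sums $c_1,c_2,c_3$. For every $n$ there is a deterministic function $F(c_1,c_2)$, a maximum of four affine functions, for which the longest sequence of improving single-point moves has expected length $\Omega(2^{n/4}/n^4)$.*

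### 1.1 Related Work

Smoothed analysis is due to Spielman and Teng [16]. Polynomial bounds for local search include those for 2-Opt [6], the $k$-means method [2], and swap neighborhoods in makespan scheduling [15]. For Max-Cut with perturbed edge weights, a quasi-polynomial bound for FLIP was proved in [7] and improved in [4], and a polynomial bound for complete graphs was proved in [1]. Michel and Scott [13] showed that 3-FLIP has superpolynomial smoothed complexity on general graphs. Giannakopoulos, Grosz and Melissourgos [9] give a general framework for objectives that are linear in the perturbed numbers.

Closest to this paper are [8] and the work of Manthey and van Rhijn [12]. The latter bounds the smoothed number of steps of Hartigan's method for $k$-means by $k^{O(kd)}\cdot\mathrm{poly}(n,k,d,1/\sigma)$ under Gaussian noise of standard deviation $\sigma$. Both problems are PLS-hard in unbounded dimension [11]. Each of the two analyses treats one quadratic objective, and we do not improve their exponents for those objectives.

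Nonlinear functions of a few perturbed linear criteria also occur in the smoothed analysis of quasi-concave minimization [10] and of Pareto optima [14]. Those results count candidates for a global optimum, using convexity or monotonicity, and they do not bound the paths of local search. We are not aware of an earlier smoothed bound for local search that allows an arbitrary function of the perturbed sums.

## 2 Outline of the Analysis

An arbitrary function $F$ has no natural scale, so we cannot bound the improvement of a step from below. We measure progress by volume instead. We sort the possible sums by their value and cut them into polynomially many *bands* of small volume. An improving sequence passes through the bands in order. It therefore suffices to prove a percolation statement: for every fixed set $A$ of small volume, the configurations whose sums lie in $A$ are likely to form only components of polynomial size.

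The obstacle is the union bound over the $2^n$ places where a component may lie. In [8, 12] it is avoided by approximating the sum of the points that do not move. This is useless here, because membership in $A$ may depend on arbitrarily distant digits. We show instead that a large component must contain a sum from a set of *exponentially* small volume. Then the full union bound is affordable. We construct this set in two phases.

In Phase 1 we grow a component by allowing more and more points to move. A step that moves a new point stays in $A$ only with small probability. Between two such steps there may be many steps with old points, and we cannot enumerate them. However, the component explored so far is determined by the old points. If it has at most $T$ elements, then moving anywhere within it costs only a factor $T$ in volume. This is an elementary form of the mass-transport principle from percolation theory [3]. The resulting volume is exponentially small in the number of rounds.

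Phase 1 does not suffice, because a component in which only $\sqrt n$ points move can still be very large. In Phase 2 we combine structures that lie in opposite halves $s_i=0$ and $s_i=1$ of the cube. The two structures may use exactly the same points. Nevertheless, $x_i$ translates one of them randomly against the other, so their volumes multiply.

Finally, a deterministic argument shows that every large component allows enough such combinations. We recursively split the component along a coordinate that separates many configurations and destroys few structures from Phase 1. This choice resembles the construction of threshold trees in explainable clustering [5].

## 3 Preliminaries and Notation

Let $[n]=\{1,\dots,n\}$ and $\mathcal U=\{-1,0,1\}^n$. For $u\in\mathcal U$, let $\operatorname{supp}u$ be its support and $|u|=|\operatorname{supp}u|$. Distances between configurations are Hamming distances. Two vectors are *adjacent* if they differ in at most $r$ entries, and *components* refer to this adjacency. For an integer $h\ge1$, there are at most $(2n)^h$ nonzero $u\in\mathcal U$ with $|u|\le h$. Likewise, a set of configurations of diameter at most $h$ has at most $(2n)^h$ elements.

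Let $G=\mathbb Z\times\mathbb R^d$, and let $\nu$ be $\phi$ times the product of counting measure and Lebesgue measure on $G$. This measure is invariant under translations. Set
$$y_i=(1,x_i),\qquad y(u)=\sum_iu_iy_i,\qquad t=\sum_ix_i.$$
Then $f(s)=F_t(y(s))$, where $F_\tau(k,c)=F(k,c,\tau-c)$.

If $u_i\neq0$, and if $z\in G$ and $U,V\subseteq G$ do not depend on $x_i$, then
$$\mathbf{Pr}_{x_i}[z+y(u)\in V]\le\nu(V),\qquad \mathbf E_{x_i}\big[\nu\big(U\cap(V-y(u))\big)\big]\le\nu(U)\,\nu(V).\tag{1}$$
The first inequality is the density bound. The second follows by integrating the first over $z\in U$.

Until the end of Section 7, $q\ge32$ is a power of two and
$$T_0=(2n)^{40rq},\qquad T=(2n)^6T_0,\qquad 0<\theta\le(2n)^{-640r},\qquad \varepsilon=\frac{\theta^2}{(2n)^rT}.$$

**Lemma 4.** *Let $B=\lfloor(n+1)\phi n^d/\varepsilon\rfloor+1$. There are sets $A_{\tau,j}\subseteq G$ for $\tau\in[0,n]^d$ and $0\le j<B$, with membership jointly Borel in $\tau$ and the element of $G$, such that $\nu(A_{\tau,j})\le\varepsilon$ and the following holds. If, for every $j$, all components of $\{s:y(s)\in A_{t,j}\}$ have at most $T$ elements, then $L\le2TB$.*

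*Proof.* All sums $y(s)$ lie in $\Omega=\{0,\dots,n\}\times[0,n]^d$, and $\nu(\Omega)=(n+1)\phi n^d$. For given $\tau$ and $z\in\Omega$, define
$$\rho^-(z)=\nu\{z'\in\Omega:F_\tau(z')<F_\tau(z)\},\qquad\rho^+(z)=\nu\{z'\in\Omega:F_\tau(z')\le F_\tau(z)\}.$$
Both functions are Borel in $(\tau,z)$. Let
$$A_{\tau,j}=\{z\in\Omega: j\varepsilon\le\rho^-(z)\text{ and }\rho^+(z)\le(j+1)\varepsilon\}.$$
If $a\le b$ are values of $F_\tau$ on this set, then $\nu\{z\in\Omega:a\le F_\tau(z)\le b\}\le\varepsilon$. Passing to a monotone limit gives $\nu(A_{\tau,j})\le\varepsilon$.

Along an improving sequence, $\rho^-$ and $\rho^+$ do not decrease. The configurations in one band are therefore consecutive, and there are at most $T$ of them. If a configuration lies in no band, then its open interval $(\rho^-,\rho^+)$ contains one of the numbers $\varepsilon,\dots,B\varepsilon$. Distinct values have disjoint intervals, so the sequence contains at most $B$ such configurations. ∎

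The core of the paper is the following lemma, which we prove in Sections 4 to 7.

**Lemma 5.** *Let $(A_\tau)_{\tau\in[0,n]^d}$ be a deterministic, jointly Borel family of subsets of $G$ with $\nu(A_\tau)\le\varepsilon$. The probability that $\{s:y(s)\in A_t\}$ has a component with more than $T$ elements is at most $25\,\phi n^{d+4}\theta^{q/4}$.*

In Sections 4 to 6 we fix one Borel set $A\subseteq G$ with $\nu(A)\le\varepsilon$. All sets constructed there are finite Boolean combinations of translates of $A$ by integer combinations of the $y_i$. They are therefore jointly measurable in all parameters.

Gaussian noise fits into the model as follows. Suppose that the means lie in $[0,1]^d$ and that the standard deviation is $\sigma\le1$. Some coordinate of the noise exceeds $2\sqrt n$ in absolute value with probability at most $2nde^{-2n}$. Since $L\le2^n$, this event contributes $O(d)$ to $\mathbf E[L]$. Conditioned on its complement, the points remain independent. Rescaling them to the unit cube preserves the form of $f$ and gives $\phi\le(5\sqrt n/\sigma)^d$.

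## 4 Phase 1: Moving New Points

A vector $\omega\in\mathcal U$ specifies which points may move and in which direction. Let
$$Q(\omega)=\{u:u_i\in\{0,\omega_i\}\text{ for all }i\}.$$
For $z\in A$, let $K(z,\omega)$ be the component of $0$ in $\{u\in Q(\omega):z+y(u)\in A\}$. Seen from its vertex $u$, the cube $Q(\omega)$ has directions $\omega-2u$. This vector has the same support as $\omega$.

**Definition 6.** *The* seeds of order $0$ *are the pairs $(z,0)$ with $z\in A$. For $w\ge1$, seeds of order $w$ arise in two steps.*

1. *Let $(z,\omega)$ be a seed of order $w-1$. Let $u\in\mathcal U$ satisfy $|u|\le r$, $\operatorname{supp}u\not\subseteq\operatorname{supp}\omega$, and $z+y(u)\in A$. Let $\omega'$ agree with $\omega$ on $\operatorname{supp}\omega$ and with $u$ elsewhere. Then $(z,\omega')$ is a* pre-seed *of order $w$.*
2. *If $(z,\omega)$ is a pre-seed of order $w$ with $|K(z,\omega)|\le T$, then $(z+y(u),\omega-2u)$ is a* seed *of order $w$ for every $u\in K(z,\omega)$.*

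*For $J\subseteq[n]$, let $Z_w(J)$ be the set of all $z$ for which some $(z,\omega)$ with $\operatorname{supp}\omega\subseteq J$ is a seed of order $w$.*

By induction, whether $(z,\omega)$ is a seed or a pre-seed of a given order depends only on the points $x_i$ with $i\in\operatorname{supp}\omega$. Hence $Z_w(J)$ depends only on the points indexed by $J$. It is empty for $w>n$, because the support grows in every round.

**Lemma 7.** $\mathbf E[\nu(Z_w([n]))]\le\theta^{2w}$.

*Proof.* Let
$$m_w=\sum_\omega\nu\{z:(z,\omega)\text{ is a seed of order }w\},$$
and define $m'_w$ in the same way for pre-seeds. Then $\nu(Z_w([n]))\le m_w$ and $m_0\le1$.

Fix $z$, $\omega$ and $u$ in step 1, and choose $i\in\operatorname{supp}u\setminus\operatorname{supp}\omega$. Whether $(z,\omega)$ is a seed does not depend on $x_i$. By (1), the conditional probability of $z+y(u)\in A$ is at most $\varepsilon$. Integrating over $z$ and summing over $\omega$ and $u$ gives
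$$\mathbf E[m'_w]\le(2n)^r\varepsilon\,\mathbf E[m_{w-1}].$$

For step 2, fix all points. Since $\nu$ is invariant under translations,
$$m_w\le\sum_\omega\sum_{u\in Q(\omega)}\nu\{z:(z,\omega)\text{ is a pre-seed of order }w,\ |K(z,\omega)|\le T,\ u\in K(z,\omega)\}.$$
Each pre-seed is counted at most $T$ times on the right, so $m_w\le Tm'_w$. The lemma follows from $T(2n)^r\varepsilon=\theta^2$. ∎

## 5 Phase 2: Combining Opposite Halves

**Definition 8.** *For integers $v\ge q$ and $J\subseteq[n]$, the set $W_v(J)$ of* witnesses of strength $v$ *is defined recursively. It is the union of $Z_v(J)$ and all sets*
$$W_a(J\setminus\{i\})\cap\big(W_b(J\setminus\{i\})-y(u)\big),\tag{2}$$
*where $i\in J$, the integers $a\ge b\ge q$ satisfy $v=a+\lceil b/2\rceil$, and $u\in\mathcal U$ satisfies $i\in\operatorname{supp}u\subseteq J$ and $|u|\le80rb$.*

By induction, $W_v(J)$ depends only on the points indexed by $J$, it is monotone in $J$, and it is empty for all sufficiently large $v$. The weaker witness in (2) contributes only half of its strength. The other half pays for the choice of $u$ and for Markov's inequality.

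**Lemma 9.** *With probability at least $1-24n^2\theta^{q/4}$, we have $\nu(W_v([n]))\le\theta^v$ for all $v$ with $q\le v\le8n$.*

*Proof.* Call a set (2) with $J=[n]$ *regular* if
$$\nu(W_a([n]\setminus\{i\}))\le\theta^a\quad\text{and}\quad\nu(W_b([n]\setminus\{i\}))\le\theta^b.$$
Let $Y_v$ be $\nu(Z_v([n]))$ plus the sum of the measures of the regular sets in the definition of $W_v([n])$. Suppose that the assertion fails, and take the smallest $v$ for which it does. By monotonicity, all sets (2) for this $v$ are regular. Hence $Y_v>\theta^v$.

Neither regularity nor the two witness sets in (2) depend on $x_i$. By (1), each choice of $i,a,b,u$ contributes at most $\theta^{a+b}=\theta^{v+\lfloor b/2\rfloor}$ to $\mathbf E[Y_v]$. Given $v$, the number $b$ determines $a$, and there are at most $(2n)^{80rb}\le\theta^{-b/8}$ choices for $u$. With Lemma 7 we obtain
$$\frac{\mathbf E[Y_v]}{\theta^v}\le\theta^v+n\sum_{b\ge q}\theta^{\lfloor b/2\rfloor-b/8}\le\theta^v+n\sum_{b\ge q}\theta^{b/4}\le3n\theta^{q/4}.$$
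Markov's inequality and a union bound over $v$ complete the proof. ∎

## 6 Large Components Contain Strong Witnesses

This section is deterministic. Fix the points, let $\mathcal A=\{s:y(s)\in A\}$, and assume that $\mathcal A$ has a component with more than $T$ elements.

For $s\in\mathcal A$ and $I\subseteq[n]$, let $C(s,I)$ be the component of $s$ among those configurations of $\mathcal A$ that agree with $s$ outside $I$. Choose an inclusion-minimal set $I^*$ for which some $C^*=C(s^*,I^*)$ has more than $T$ elements. Then
$$|C(s,I)|\le T\quad\text{for all }s\in\mathcal A\text{ and }I\subsetneq I^*.\tag{3}$$

**Lemma 10.** *For every $s\in C^*$ there are sets $I_0(s)\subseteq I_1(s)\subseteq\dots\subseteq I^*$ with $|I_w(s)|\le rw$ such that $y(s)\in Z_w(I_w(s))$ whenever $I_w(s)\ne I^*$.*

*Proof.* Start with $I_0=\emptyset$. If $I_w=I^*$, let $I_{w+1}=I^*$. Otherwise, (3) shows that $C(s,I_w)$ is a proper subset of the connected set $C^*$. Choose adjacent configurations $p\in C(s,I_w)$ and $p'\in C^*\setminus C(s,I_w)$, and set $I_{w+1}=I_w\cup\operatorname{supp}(p'-p)$. This support is not contained in $I_w$, since otherwise $p'$ would lie in $C(s,I_w)$.

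Let $\omega(s',I)$ have entries $1-2s'_i$ on $I$ and $0$ elsewhere. Then
$$K(y(s'),\omega(s',I))=C(s',I)-s',$$
and every $u$ in this set satisfies $\omega(s'+u,I)=\omega(s',I)-2u$.

We claim that, if $I_w\ne I^*$, then $(y(s'),\omega(s',I_w))$ is a seed of order $w$ for *every* $s'\in C(s,I_w)$. This is clear for $w=0$. Suppose that it holds for $w$ and that $I_{w+1}\ne I^*$. Step 1 of Definition 6, with $u=p'-p$, shows that $(y(p),\omega(p,I_{w+1}))$ is a pre-seed of order $w+1$. By (3), step 2 applies. It gives the claim for all elements of $C(p,I_{w+1})=C(s,I_{w+1})$. ∎

For $P\subseteq C^*$, let $\operatorname{val}(P,J)$ be the largest $v$ such that $y(s)\in W_v(J)$ for some $s\in P$. If there is no such $v$, let $\operatorname{val}(P,J)=1$.

**Lemma 11.** *Let $w\ge1$ be a power of two, and let $P\subseteq C^*$ be nonempty with diameter at most $80rw$. Suppose that the configurations in $P$ agree outside $J$, and that $I_w(s)\subseteq J$ for all $s\in P$. Then*
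$$\operatorname{val}(P,J)^2\ge\frac{|P|}{T_0w}.$$

*Proof.* Let $m=|P|$. We use induction on $m+w$. If $w<q$, then $P$ has diameter at most $40rq$. Thus $m\le T_0$, and the claim holds. Assume now that $w\ge q$.

*Case 1: Some $s\in P$ has at least $m/2$ elements of $P$ within distance $20rw$.* These elements satisfy the assumptions with $w/2$ in place of $w$. The induction hypothesis gives the claim.

*Case 2: There is no such $s$.* Then the distances of all ordered pairs in $P$ add up to more than $10rwm^2$. Let $m_i$ be the number of configurations in $P$ that have the less frequent value in coordinate $i$. The same sum of distances equals $\sum_i2m_i(m-m_i)$, and so
$$\sum_im_i>5rwm.$$
Let $c_i$ be the number of $s\in P$ with $i\in I_w(s)$. Since $\sum_ic_i\le rwm$, some coordinate $i$ satisfies $m_i>5c_i$. This coordinate is not constant on $P$, so it belongs to $J$.

For $\beta\in\{0,1\}$, let
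$$P_\beta=\{s\in P:s_i=\beta\text{ and }i\notin I_w(s)\}.$$
Then $|P_\beta|>4c_i$ and $|P_0|+|P_1|=m-c_i$. Both sets are nonempty and smaller than $P$, and they satisfy the assumptions with $J\setminus\{i\}$ in place of $J$. Let $a\ge b$ be the two numbers $\operatorname{val}(P_\beta,J\setminus\{i\})$.

The set $P$ contains two configurations at distance more than $20rw$. Hence $|I^*|>rw$, and $I_w(s)\neq I^*$ for all $s\in P$. By Lemma 10, every $s\in P_0\cup P_1$ satisfies $y(s)\in Z_w(J\setminus\{i\})$. This shows that $b\ge w\ge q$.

Choose $s$ and $s'$ on opposite sides that attain $a$ and $b$, respectively. The vector $u=s'-s$ satisfies $i\in\operatorname{supp}u\subseteq J$ and $|u|\le80rw\le80rb$. By Definition 8, $y(s)\in W_{a+\lceil b/2\rceil}(J)$. Using $a\ge b$ and the induction hypothesis, we conclude that
$$\operatorname{val}(P,J)^2\ge\Big(a+\frac b2\Big)^2\ge a^2+b^2+\frac{b^2}4\ge\frac{(m-c_i)+c_i}{T_0w}.\qquad∎$$

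For the final union bound we need a witness that leaves one point on each side unused.

**Lemma 12.** *There are a configuration $s$, indices $i,j$ with $s_i=1$ and $s_j=0$, and an integer $v$ with $\max\{q,4n\}\le v\le8n$ such that $y(s)\in W_v([n]\setminus\{i,j\})$.*

*Proof.* At least $T/(n+1)>T_0$ configurations of $C^*$ have the same number of ones. Let $k$ be the size of their smaller part. Their diameter is at most $2k$, and it exceeds $40rq$ because there are more than $T_0$ of them. Let $w$ be the smallest power of two with $80rw\ge2k$. Then $w\ge2$, and minimality gives $rw<k\le n$.

Each of these configurations $s$ therefore has both a one and a zero outside $I_w(s)$. Hence there are indices $i,j$ and a subset $P$ with
$$|P|\ge\frac{T}{(n+1)n^2}\ge32n^3T_0$$
such that $s_i=1$, $s_j=0$ and $i,j\notin I_w(s)$ for all $s\in P$. Apply Lemma 11 with $J=[n]\setminus\{i,j\}$. It yields $s\in P$ and $v\ge\max\{q,4n\}$ with $y(s)\in W_v(J)$.

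If $v>8n$, then $Z_v(J)$ is empty, so $y(s)$ lies in one of the sets (2). It then lies in $W_a(J)$ for some $a\ge q$ with $v/2\le a<v$. Repeating this step brings $v$ into the required range. ∎

## 7 Bounding the Expected Number of Steps

*Proof (Lemma 5).* Write $W^\tau_v$ for the witness sets constructed from $A_\tau$. Fix $i\ne j$, and let $J=[n]\setminus\{i,j\}$. Call $\tau$ *bad* if $\nu(W^\tau_v(J))>\theta^v$ for some $v$ with $q\le v\le8n$. For fixed $\tau$, this event depends only on the points indexed by $J$. By Lemma 9 and monotonicity, its probability is at most $24n^2\theta^{q/4}$.

Given the points indexed by $J$, the total $t$ has density at most $\phi$ on $[0,n]^d$. Fubini's theorem gives
$$\mathbf{Pr}[t\text{ is bad}]\le\phi n^d\cdot24n^2\theta^{q/4}.$$

Now fix $s$ with $s_i=1$ and $s_j=0$. Given the same points, the pair $(\sum_ls_lx_l,\,t)$ is a translate of $(x_i,x_i+x_j)$. Its density is therefore at most $\phi^2$. One factor $\phi$ is contained in $\nu$, so for $q\le v\le8n$,
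$$\mathbf{Pr}[y(s)\in W^t_v(J)\text{ and }t\text{ is not bad}]\le\phi n^d\theta^v.$$
We sum this over all $s$ and all $v$ in the range of Lemma 12. Since
$$2^n\sum_{v\ge\max\{q,4n\}}\theta^v\le2^{n+1}\theta^{2n+q/2}\le\theta^{q/4},$$
the sum is at most $\phi n^d\theta^{q/4}$. Lemma 12 and a union bound over $i$ and $j$ complete the proof. ∎

*Proof (Theorem 1).* Let $q$ be the power of two in $[32/\eta,64/\eta)$. Write $\Phi=\phi n^d$, $N=(2n)^rT$ and $\lambda=\theta^{-2}$. The number of bands in Lemma 4 is $B\le2nN\Phi\lambda$. We apply Lemma 5 to each band. For every $\lambda\ge(2n)^{1280r}$, this gives
$$\mathbf{Pr}[L>4nTN\Phi\lambda]\le50n^5N\Phi^2\lambda^{1-q/8}\le50n^5N\Phi^2\lambda^{-q/16}.$$
Let
$$\lambda_0=\max\big\{(2n)^{1280r},\ (50n^5N\Phi^2)^{16/q}\big\}\le n^{O(r)}\Phi^\eta.$$
For $\lambda\ge\lambda_0$, the probability above is at most $(\lambda_0/\lambda)^{q/16}\le(\lambda_0/\lambda)^2$. Integrating this tail yields
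$$\mathbf E[L]\le8nTN\Phi\lambda_0\le\Phi^{1+\eta}n^{O(r/\eta)}.\qquad∎$$

A simple example shows that the dependence on $\phi$ is almost optimal. Let $kd\le n$. For $1\le a\le k$ and $1\le b\le d$, take the point $2^{-a}e_b$ and add noise that is uniform in $[0,2^{-k-1}/(kd)]^d$. The sum of any subset of these $kd$ points determines the subset, whatever the noise is. Hence a fixed function $F$ can increase along a Gray code on these points, while all other points stay on side $0$. This gives $L\ge2^{kd}-1$ with $\phi=(kd\,2^{k+1})^d$. For constant $d$, the length is $\phi/\mathrm{polylog}(\phi)$.

## 8 Sums of Nonlinear Functions

For Theorem 2 we follow [8, 12] in fixing a constant number of moving points and approximating the contribution of all others. As before, we measure progress geometrically, so no lower bound on improvements is needed. We use two known facts.

- Suppose that a connected real-analytic submanifold of $\mathbb R^D$ lies in no affine hyperplane. Then every measure with a smooth, compactly supported density on it has Fourier transform $O(\|\xi\|^{-\beta})$ for some $\beta>0$ [17, Ch. VIII, §3.2].
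- Let $\delta\le1\le R$. Inside $[-R,R]^D$, the $O(\delta)$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(R^{D-1}\delta)$ [18].

*Proof (Theorem 2).* All implicit constants may depend on $d,r,K,\psi$.

**Densities of sums.** Let $U\supseteq[0,1]^d$ be an open box on which $\psi$ is analytic. Consider the span of the constant function, the coordinate functions and the components of $\psi$. Choose a basis $1,g_1,\dots,g_D$ in which $g_1,\dots,g_d$ are the coordinates and $|g_j|\le1$ on $[0,1]^d$. Given the size of a part, its sum of $\psi$ is an affine function of its sum of $g=(g_1,\dots,g_D)$. We may therefore assume that $\psi=g$.

The graph $g(U)$ is an analytic manifold that lies in no hyperplane. Take a smooth function $\chi\ge0$ with compact support in $U$ and $\chi\ge1$ on $[0,1]^d$, and let $\mu$ be the image of $\chi\,dx$ under $g$. The law of $g(x_i)$ is dominated by $\phi\mu$. By the first fact, $|\hat\mu|^m$ is integrable for some constant $m$. Fourier inversion shows that every signed sum of at least $m$ distinct vectors $g(x_i)$ has density at most $\Psi=O(\phi^m)$.

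**Cells and blocks.** Redefine $y_i=(1,g(x_i))$ and $t=\sum_ig(x_i)$. For $\delta\le1$, cover $\{0,\dots,n\}\times[-n,n]^D$ by $N=O(n^{D+1}\delta^{-D})$ *cells*. Each cell is the product of a single integer and a half-open grid cube of side $\delta$.

A cell is *$(\tau,a)$-mixed* if $F_\tau$ takes both a value at most $a$ and a value greater than $a$ on it. Let $M_{\tau,a}$ be the union of these cells, each enlarged by $\delta$ in its real coordinates. For each integer coordinate, all mixed cells meet the zero set of one nonzero polynomial of degree at most $K^2$. By the second fact, $M_{\tau,a}$ has volume $O(n^D\delta)$. For fixed $\tau$, the values $a$ for which a given cell is mixed form an interval. Hence there are at most $4N+1$ different sets $M_{\tau,a}$.

Let $\ell=4D$ and $h_j=3^j(m+r)$ for $1\le j\le\ell$. Cut an improving sequence into blocks of $(2n)^{h_\ell}+1$ configurations and a shorter remainder. A block that starts in $s$ is *flat* if the sums of all its later configurations lie in $(t,f(s))$-mixed cells. A block that is not flat visits a cell on which $F_t$ exceeds $f(s)$ everywhere. No earlier block visits this cell. Hence at most $N$ blocks are not flat.

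**Flat blocks are unlikely.** In a flat block that starts in $s$, let $s+u^j$ be the first configuration at distance at least $h_j$ from $s$. It exists because of the length of the block, and $h_j\le|u^j|<h_j+r$. Since $\sum_{l<j}(h_l+r)\le2h_j/3$, the support of $u^j$ contains at least $m$ indices outside the earlier supports. If $z$ is the lower corner of the cell of $y(s)$, then
$$z+y(u^j)\in M_{t,a}\quad\text{for some }a\text{ and all }j\le\ell.\tag{4}$$

Fix $z$ and $u^1,\dots,u^\ell$, and first replace $t$ in (4) by a fixed $\tau$. We reveal the points in the supports of $u^1,\dots,u^\ell$ in this order. This bounds the probability by $(4N+1)\cdot O(\Psi n^D\delta)^\ell$.

The event involves only a constant number of points. We may assume that there are at least $m$ further points, since otherwise $n$ is bounded by a constant. Given the involved points, $t$ then has density at most $\Psi$ on $[-n,n]^D$. Returning from $\tau$ to $t$ thus costs a factor $\Psi(2n)^D$.

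There are $N$ choices for $z$ and $n^{O(1)}$ choices for the $u^j$. So a flat block exists, in any improving sequence, with probability at most $p_1\delta^{\ell-2D}=p_1\delta^{2D}$. Otherwise $L\le p_2\delta^{-D}$. Here $p_1$ and $p_2$ are polynomials in $n$ and $\phi$. With $\lambda=\delta^{-D}$, we have $\mathbf{Pr}[L>p_2\lambda]\le p_1\lambda^{-2}$ for all $\lambda\ge1$. Hence $\mathbf E[L]\le p_2(1+p_1)$. ∎

## 9 Three Parts

With three parts, a move can change $c_1$ and leave $c_2$ exactly as it is. Noise does not affect the direction of such a move. We use this to follow a tight spiral around a slightly rotated rectangle.

*Proof (Theorem 3).* Let $N=\lfloor n/4\rfloor$, which we may assume to be at least $4$. Let $\gamma=2^{-N}$ and $\kappa=\gamma/(2n)$. For parameters $\alpha_1,\dots,\alpha_4$, define
$$\ell_1=c_1-\alpha_1,\qquad\ell_2=c_2-\alpha_2,\qquad\ell_3=\alpha_3-c_1,\qquad\ell_4=\alpha_4-c_2,$$
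$$F=\max\{\ell_1+\kappa c_2,\ \ \ell_2-\kappa c_1,\ \ \ell_3-\kappa c_2,\ \ \ell_4+\kappa c_1\}.$$

Choose disjoint index sets $P_1,\dots,P_4$ of size $N$. A *setting of type $k$* is given by a subset $S\subseteq P_k$ and prescribes one part:

- Type 1: part 1 is $P_3\cup S$.
- Type 2: part 2 is $P_4\cup S$.
- Type 3: part 1 is $S$.
- Type 4: part 2 is $S$.

All remaining points belong to part 3, and types are read modulo 4. By inclusion, the value of $\ell_k$ under any setting of type $k+2$ is at most its value under any setting of type $k$.

Consider the windows $H_j=[2j\gamma,(2j+1)\gamma]\subseteq[0,1]$ for $1\le j\le2^{N-2}$. Call a *lap* $p\in\{0,\dots,2^{N-4}-1\}$ *available* if, for each $k\in\{1,2,3,4\}$, some setting of type $k$ gives $\ell_k\in H_{4p+k}$.

**The improving sequence.** List such settings for all available laps in the order of their windows. Start with the third and fourth settings of the list. Establish the later ones one after another, moving one point at a time.

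Suppose that a setting of type $k$ has just been established. Then $\ell_{k-1}$ lies in an earlier window. By the inclusion property, $\ell_{k+1}$ and $\ell_{k+2}$ are bounded above by values in earlier windows. So $\ell_k$ exceeds the other three by at least $\gamma=2\kappa n$, and the $k$-th affine function attains the maximum in $F$.

The next setting is reached by only raising $c_2$, only lowering $c_1$, only lowering $c_2$, or only raising $c_1$, for $k=1,2,3,4$, respectively. In each case the $k$-th affine function has slope $\kappa>0$ in this direction. Since $F$ is convex, it increases strictly along the whole ray. Almost surely all $x_i$ are positive, so every move is improving. Each available lap after the first requires at least one move.

**The number of available laps.** Write $x(S)=\sum_{i\in S}x_i$, and let $\Lambda_k$ be the length of $\bigcup_{S\subseteq P_k}[x(S),x(S)+\gamma]$. For $S\ne S'$, the difference $x(S)-x(S')$ has density at most $1$. The expected overlap of the two intervals is therefore at most $\gamma^2$, and
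$$\mathbf E[\Lambda_k]\ge2^N\gamma-\binom{2^N}2\gamma^2\ge\frac12.$$
The four variables $\Lambda_k$ are independent.

Now choose $\alpha_1,\dots,\alpha_4$ independently and uniformly from $[-1,n+1]$. Fix the points and a window. The values of $\alpha_k$ for which some setting of type $k$ hits this window form a subset of $[-1,n+1]$ of length $\Lambda_k$. Each lap is thus available with probability
$$\mathbf E\Big[\prod_{k=1}^4\frac{\Lambda_k}{n+2}\Big]\ge\frac1{16(n+2)^4}.$$
By averaging, there is a deterministic choice of the $\alpha_k$ for which the expected number of available laps is at least $2^{N-8}/(n+2)^4$. ∎

## 10 Concluding Remarks

For two parts, constant dimension and bounded step size, perturbing the summed vectors is enough to make local search polynomial, whatever function of the sizes and sums is optimized. With three parts this fails even for convex piecewise linear objectives. Bounds for more clusters under all pivot rules, such as the one in [12], must therefore use further properties of the objective.

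The exponent hidden in Theorem 1 is large, and we have not tried to optimize it. We also do not know whether Theorem 2 holds for all Borel functions $F$. The difficulty lies in Phase 1, where a single new point must suffice to leave a set of small volume. This can fail when the summed vectors lie on a curved manifold. Finally, Theorem 3 concerns the longest improving sequence. It leaves open whether natural pivot rules are polynomial for arbitrary objectives on a constant number of parts.
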